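# The Matrix-Vector Complexity of Primal-Dual Smoothing over a Window of Smoothness Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing methods for $\min_x f(x)+g(Ax)$ regularize the primal and dual variables with weights $\gamma$ and $\beta$, drive these weights to zero, and reach accuracy $\varepsilon$ with $\mathcal O(1/\varepsilon)$ products by $A$ and $A^\top$. We determine how many products are needed to solve *all* the smoothed problems in a window $[0,\Gamma]\times[0,B]\subseteq[0,1]^2$ to accuracy $\varepsilon$. We assume quadratic smoothers, $\|A\|\le1$, and domains of $f$ and $g^*$ inside Euclidean unit balls. The dimension is unrestricted and only products are counted. For small $\varepsilon$, the worst-case complexity is of order
$$\varepsilon^{-1}\sqrt{\log(2+\Gamma/\varepsilon)\,\log(2+B/\varepsilon)}.$$
The upper bound is deterministic. The lower bound holds for randomized algorithms that know $f$ and $g$ completely. Hence the window covered by the smoothed gap method of Tran-Dinh, Fercoq and Cevher cannot be enlarged by more than a constant factor at the rate $\mathcal O(1/k)$, and the optimal rate on the whole square is $\log k/k$. With one weight per block, for a fixed total number $d$ of primal and dual blocks, the complexity on $[0,1]^d$ is of order $\varepsilon^{-d/2}\log(1/\varepsilon)$.

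## 1. Introduction

We study the composite convex problem
$$P^\star:=\min_x\{f(x)+g(Ax)\},\tag{1}$$
where $f$ and $g$ are proper, closed and convex, and may both be nonsmooth. Primal-dual smoothing embeds (1) in the family
$$\min_x\max_y\Big\{f(x)+\frac\gamma2\|x\|^2+\langle Ax,y\rangle-g^*(y)-\frac\beta2\|y\|^2\Big\},\qquad \gamma,\beta\ge0.\tag{2}$$
The members of this family are also models in their own right. For instance, $\gamma$ turns an $\ell_1$ penalty into an elastic net, and $\beta$ turns an absolute loss into a Huber loss.

Nesterov's smoothing method [18] solves one member of (2), chosen from the target accuracy. Tran-Dinh, Fercoq and Cevher [23] move through the family while accelerating. Their method ASGARD decreases $\beta$ along the axis $\gamma=0$, and their method ADSGARD decreases both weights like $1/k$. Both attain the rate $\mathcal O(1/k)$ for (1), which is optimal [20].

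On bounded domains, the $k$-th iterate of ADSGARD in fact solves every member of (2) with $\gamma,\beta=\mathcal O(1/k)$ to accuracy $\mathcal O(1/k)$. For a member passed at an earlier iteration $j$, the guarantee is only $\mathcal O(1/j)$. This leads to the question of this paper: *over how large a set of smoothness parameters can the $\mathcal O(1/k)$ guarantee hold, and what is the optimal rate on larger sets?*

### 1.1. Our approach

We combine three ideas.

*Interpolation:* The smoothed gap function of [23] is jointly convex in the primal-dual point and the smoothness parameters. A finite bundle of approximate solutions therefore certifies its convex combinations at other parameters, with no further products.

*Packing:* Wherever the certificate fails, we solve one auxiliary problem. We charge its cost to the volume of a box, and show that these boxes have bounded overlap in a fixed cube.

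*A trace identity:* For the lower bound, we make different parameters require different linear systems with one Gaussian matrix. A trace identity shows that the costs of these systems add up.

### 1.2. Our contributions

We work under the bounded-domain assumption and the normalization of Section 2, with a fixed number of blocks.

(a) (*Algorithm*) Theorem 3.4 gives a deterministic method that solves all smoothed problems in a window $[0,\Gamma]^p\times[0,B]^q$, where $\Gamma,B\le1$ and there are $p$ primal and $q$ dual weights.

(b) (*Lower bound*) Theorem 4.3 shows that, for small $\varepsilon$ and unrestricted dimension, its number of products is optimal up to a constant factor. This holds even for randomized methods that only return primal points.

(c) (*Special cases*) Section 5 derives the following worst-case orders. The first row is known.

| Set of parameters | Number of products |
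|---|---|
| the origin, that is, problem (1) | $\varepsilon^{-1}$ |
| the diagonal $\{(t,t):0\le t\le1\}$ | $\varepsilon^{-1}$ |
| the axis $\{0\}\times[0,1]$ | $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$ |
| the square $[0,1]^2$ | $\varepsilon^{-1}\log(1/\varepsilon)$ |
| the cube $[0,1]^d$, with $d=p+q$ and $p,q\ge1$ | $\varepsilon^{-d/2}\log(1/\varepsilon)$ |

So two smoothness parameters cost only a logarithm, while a third changes the exponent.

### 1.3. Paper organization

Section 2 defines the problem. Section 3 presents the algorithm and Section 4 the lower bound. Section 5 treats special windows, and Section 6 compares our results with earlier work. The lemmas are proved in the appendix.

## 2. Smoothed gap function and uniform solutions

### 2.1. Basic notation

All norms are Euclidean or spectral. We split $x$ into $p\ge1$ blocks and $y$ into $q\ge1$ blocks, and put $d:=p+q$. Problem (2) is the case $p=q=1$. We write $w=(x,y)$, $\theta=(\gamma,\beta)\in\mathbb R^p_+\times\mathbb R^q_+$, and
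$$b_{\mathcal X}(x):=\big(\tfrac12\|x_l\|^2\big)_{l\le p},\qquad b_{\mathcal Y}(y):=\big(\tfrac12\|y_l\|^2\big)_{l\le q},\qquad b(w):=(b_{\mathcal X}(x),b_{\mathcal Y}(y)).$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$.

### 2.2. Basic assumption

**Assumption A.1.** The functions $f$ and $g$ are proper, closed and convex. The sets $\mathcal X:=\operatorname{dom}f$ and $\mathcal Y:=\operatorname{dom}g^*$ lie in the unit balls, and $\|A\|\le1$.

Radii $R,S$ and a bound $\|A\|\le L$ reduce to this case by scaling. The accuracy is then measured in units of $LRS$, the weights $\gamma$ in units of $LS/R$, and the weights $\beta$ in units of $LR/S$. All points $w$ below lie in $\mathcal X\times\mathcal Y$, so $b(w)\in\mathcal S:=[0,\frac12]^d$.

### 2.3. Smoothed gap function and its properties

Let $\mathcal L(x,y):=f(x)+\langle Ax,y\rangle-g^*(y)$. Following [23], define
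$$P_\beta(x):=\max_y\{\mathcal L(x,y)-\langle\beta,b_{\mathcal Y}(y)\rangle\},\qquad D_\gamma(y):=\min_x\{\mathcal L(x,y)+\langle\gamma,b_{\mathcal X}(x)\rangle\},$$
and the smoothed gap
$$G_\theta(w):=P_\beta(x)-D_\gamma(y)=\max_{w'}\{\mathcal L(x,y')-\mathcal L(x',y)-\langle\theta,b(w')\rangle\}.$$
The last formula shows that $G$ is jointly convex in $(w,\theta)$ and that
$$G_{\theta'}(w)\le G_\theta(w)+\max_{s\in\mathcal S}\langle s,\theta-\theta'\rangle.\tag{3}$$
The two products $Ax$ and $A^\top y$ determine $G_\theta(w)$ for all $\theta$.

The smoothed problem at $\theta$ has primal objective $F_\theta(x):=P_\beta(x)+\langle\gamma,b_{\mathcal X}(x)\rangle$ and optimal value $F_\theta^\star$. Its duality gap is
$$\Delta_\theta(w):=G_\theta(w)+\langle\theta,b(w)\rangle\ \ge\ F_\theta(x)-F^\star_\theta.$$

For $p=q=1$ and initial weights $(1,1)$, ADSGARD produces $\bar w^k$ with $G_{(\gamma_k,\beta_k)}(\bar w^k)\le0$ and $\gamma_k,\beta_k\le2/k$ [23, Lemma 4.1]. By (3), for any $C\ge2$ we get $\Delta_\theta(\bar w^k)\le C/k$ on all of $[0,C/k]^2$. This is the guarantee that we want to extend.

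### 2.4. The oracle model

An algorithm is given $f$, $g$, an accuracy $\varepsilon$ and a set $\Lambda$ of parameters. It learns about $A$ through adaptively chosen products $Ax$ and $A^\top y$. All other computation is free. After its last product, it returns a map $\theta\mapsto w(\theta)$. We call this map an *$\varepsilon$-solution on $\Lambda$* if $\Delta_\theta(w(\theta))\le\varepsilon$ for all $\theta\in\Lambda$.

Except in Section 5.2, we take
$$\Lambda=[0,\Gamma]^p\times[0,B]^q,\qquad 0\le\Gamma,B\le1.$$
The complexity will be given by
$$\mathcal K(\varepsilon):=K_p(\Gamma,\varepsilon)\,K_q(B,\varepsilon),\qquad K_r(T,\varepsilon):=\Big(1+\frac T\varepsilon\Big)^{\frac{r-1}2}\sqrt{\frac{\log_2(2+T/\varepsilon)}\varepsilon}.$$
Directly from this definition,
$$2\,\mathcal K(\varepsilon)\le\mathcal K(\varepsilon/2)\le2^d\,\mathcal K(\varepsilon).\tag{4}$$

## 3. The uniform gap reduction algorithm

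### 3.1. The method

A *bundle* is a finite set of pairs $(w^i,\theta^i)$ whose values $G_{\theta^i}(w^i)$ are known. Its *model* is
$$\mu(\theta,s):=\min_i\big\{G_{\theta^i}(w^i)+\langle\theta,b(w^i)\rangle+\langle s,\theta^i-\theta\rangle\big\},\qquad s\in\mathcal S.\tag{5}$$
Adding a pair can only decrease $\mu$. Moreover, $\mu$ is $\frac12$-Lipschitz in each coordinate of $\theta$.

For a compact box $Q\subset\mathbb R^d_+$ and $s\in\mathcal S$, define the *box gap*
$$\Delta_{Q,s}(w):=\min_{\theta'\in Q}\{G_{\theta'}(w)+\langle s,\theta'\rangle\}+\max_{\theta\in Q}\langle\theta,b(w)-s\rangle.\tag{6}$$
It equals $\Delta_\theta(w)$ when $Q=\{\theta\}$. In general it is the duality gap of a smoothed problem whose weights move within $Q$ so as to push $b(w)$ towards $s$.

The first lemma provides both the warm starts and the final output. Its proof is in Appendix A.1.

**Lemma 3.1.** *Let $Q\subset\mathbb R^d_+$ be a compact box, and suppose that $\mu\le\delta$ on $Q\times\mathcal S$.*

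*(a) For every $s\in\mathcal S$, one can find, with no products, a convex combination $\hat w$ of the $w^i$ such that $\Delta_{Q,s}(\hat w)\le\delta$.*

*(b) If $\mu\ge0$ at two points $(\theta,s),(\theta',s')\in Q\times\mathcal S$, then $\langle\theta-\theta',s-s'\rangle\le4\delta$.*

Let $\gamma_Q$ be the smallest value of any primal weight in $Q$, and $\beta_Q$ the smallest value of any dual weight. The next lemma is proved in Appendix A.2.

**Lemma 3.2.** *Suppose that $\gamma_Q,\beta_Q>0$. Given $\hat w$ and $k\ge1$, one can compute with $4k$ products a point $w$ such that*
$$\Delta_{Q,s}(w)\le\frac{4}{\gamma_Q\beta_Qk^2}\,\Delta_{Q,s}(\hat w).$$

### 3.2. The primal-dual algorithmic template

The algorithm runs in stages $\eta=\frac12,\frac14,\dots$. Stage $\eta$ works on the shifted window $\Lambda+\eta\mathbf 1$.

For $T\in\{\Gamma,B\}$, put $J:=\log_2(2+T/\eta)$ and $t_0:=\eta$. As long as $t_j\le T+\eta$, define
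$$\ell_j:=\min\Big\{t_j,\ \sqrt{\eta Jt_j},\ \sqrt{\eta(T+\eta)}\Big\},\qquad t_{j+1}:=t_j+\ell_j,\qquad h_j:=\frac\eta{\ell_j}.\tag{7}$$
The intervals $I_j:=[t_j,t_{j+1}]\cap[\eta,T+\eta]$ cover $[\eta,T+\eta]$. We use $T=\Gamma$ for the primal coordinates and $T=B$ for the dual ones, and suppress this in the notation. A *cell* is a product $Q=I_{j_1}\times\dots\times I_{j_d}$. Appendix A.3 proves the two properties that we need.

**Lemma 3.3.** *Each of the two grids has $\sum_jh_j\le9$. Every cell satisfies*
$$(\gamma_Q\beta_Q)^{-1/2}\le\mathcal K(\eta)\prod_{l=1}^dh_{j_l}.$$

**Algorithm 1** (*Uniform gap reduction*).

*Initialization:* Choose $x^0\in\arg\min f$ and $y^0\in\arg\min g^*$. Start with the bundle $\{(w^0,0)\}$.

*For $\eta=\frac12,\frac14,\dots$, up to and including the first $\eta\le\varepsilon/(3d)$, repeat:*

1. Find a *witness*, meaning a point $(\theta,s)\in(\Lambda+\eta\mathbf 1)\times\mathcal S$ with $\mu(\theta,s)>2d\eta$. If there is none, end the stage.
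2. Choose a cell $Q\ni\theta$. By Lemma 3.1(a), find $\hat w$ with $\Delta_{Q,s}(\hat w)\le6d\eta$.
3. By Lemma 3.2 with $k=\lceil(24d/(\gamma_Q\beta_Q))^{1/2}\rceil$, find $w$ with $\Delta_{Q,s}(w)\le\eta$.
4. Compute $Ax$ and $A^\top y$. Add $(w,\theta^+)$ to the bundle, where $\theta^+$ attains the minimum in (6).

*Output:* For $\theta\in\Lambda$, let $w(\theta)$ be given by Lemma 3.1(a) with $Q=\{\theta\}$.

*Per-iteration complexity.* Since $\gamma_Q,\beta_Q\le\frac32$, one pass through Steps 1–4 uses $4k+2\lesssim(\gamma_Q\beta_Q)^{-1/2}$ products. Step 1 is a search in dimension $2d$ that does not involve $A$.

### 3.3. Convergence analysis

**Theorem 3.4.** *Let Assumption A.1 hold, and let $0\le\Gamma,B\le1$ and $0<\varepsilon\le1$. Algorithm 1 returns an $\varepsilon$-solution on $\Lambda$ using at most $C_d\,\mathcal K(\varepsilon)$ products, where $C_d$ depends only on $d$.*

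*Proof.* We show by induction that stage $\eta$ terminates and leaves
$$\mu\le3d\eta\quad\text{on }(\Lambda+[0,\eta]^d)\times\mathcal S.\tag{8}$$
The choice of $w^0$ gives $G_0(w^0)\le2$. So initially $\mu\le2+d\le3d$ on $[0,2]^d\times\mathcal S$, which gives (8) for $\eta=1$.

Now fix a stage $\eta$. By induction, $\mu\le6d\eta$ on $(\Lambda+\eta\mathbf 1)\times\mathcal S$, so Step 2 is valid. The model at the start of the stage is positive at every witness of the stage. Applying Lemma 3.1(b) to that model, any two witnesses satisfy
$$\langle\theta-\theta',s-s'\rangle\le24d\eta.\tag{9}$$

Put $u_j:=\sum_{i<j}h_i$. To a witness $(\theta,s)$ with cell indices $(j_1,\dots,j_d)$, assign the box
$$\mathcal R:=\prod_{l=1}^d\,[\,u_{j_l}-s_l,\ u_{j_l+1}-s_l\,]\subseteq[-\tfrac12,9]^d.$$
Its volume is $\prod_lh_{j_l}$. We claim that these boxes have bounded overlap.

*Witnesses with the same cell.* Suppose that $(\theta,s)$ has been processed with cell $Q$. Let $\theta'\in Q$, and let $|s'_l-s_l|\le h_{j_l}$ for all $l$. The new pair $(w,\theta^+)$ gives
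$$\mu(\theta',s')\le\Delta_{Q,s}(w)+\langle s'-s,\theta^+-\theta'\rangle\le\eta+\sum_lh_{j_l}\ell_{j_l}=(d+1)\eta\le2d\eta.$$
So $(\theta',s')$ cannot be a later witness. Witnesses with the same cell therefore have disjoint boxes.

*Witnesses whose boxes meet.* Let these be $(\theta,s)$ and $(\theta',s')$. Fix a coordinate $l$, and let $j,j'$ be their indices in that coordinate. If $j=j'$, then $|s_l-s'_l|\le h_j$, and so $(\theta_l-\theta'_l)(s_l-s'_l)\ge-\eta$. If $j>j'$, then $u_j-s_l\le u_{j'+1}-s'_l$. Hence
$$s_l-s'_l\ge\sum_{j'<i<j}h_i,\qquad\theta_l-\theta'_l\ge\sum_{j'<i<j}\ell_i.$$
Since $h_i\ell_i=\eta$, the Cauchy–Schwarz inequality gives
$$(\theta_l-\theta'_l)(s_l-s'_l)\ge\eta\,(j-j'-1)^2.$$
The case $j<j'$ is symmetric. Comparing with (9), we get $|j-j'|\le1+5\sqrt d$ in every coordinate.

It follows that each point lies in at most $(2+5\sqrt d)^d$ boxes. The volumes therefore sum to at most $10^d(2+5\sqrt d)^d$. There are finitely many cells, so the stage terminates. By Lemma 3.3, its number of products is
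$$\lesssim\sum_{\text{witnesses}}(\gamma_Q\beta_Q)^{-1/2}\le\mathcal K(\eta)\sum_{\text{witnesses}}\operatorname{vol}\mathcal R\lesssim\mathcal K(\eta).$$

At termination, $\mu\le2d\eta$ on $(\Lambda+\eta\mathbf 1)\times\mathcal S$. The Lipschitz property of $\mu$ then gives (8). By (4), the costs of all stages sum to $\lesssim\mathcal K(\varepsilon)$. After the last stage, (8) and Lemma 3.1(a) give $\Delta_\theta(w(\theta))\le3d\eta\le\varepsilon$ on $\Lambda$. $\square$

## 4. The lower complexity bound

### 4.1. The Gaussian block

Let $W\in\mathbb R^{n\times(m+n)}$ have independent $\mathcal N(0,1/n)$ entries. Consider the task of finding $z$ with $z_j=1$ and $\|Wz\|^2\le1/\kappa_j$, for each $j\le m$. The next lemma says that short solutions exist, but that finding solutions for all $j$ takes about $\sum_j\kappa_j$ products. Its proof is in Appendix A.4.

**Lemma 4.1.** *Fix $m$, $k$ and $\kappa_1,\dots,\kappa_m\ge1$. Let a randomized algorithm make at most $k$ adaptive products with $W$ and $W^\top$, and return $z^1,\dots,z^m\in\mathbb R^{m+n}$. With probability tending to $1$ as $n\to\infty$, uniformly over algorithms, the following hold.*

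*(a) We have $\|W\|\le3$. For each $j\le m$ there is $u^j\in\mathbb R^n$ with $\|u^j\|^2\le\kappa_j$ and $\|W(e_j,u^j)\|^2\le1/\kappa_j$.*

*(b) There are $\omega_1,\dots,\omega_m\ge0$ with $\sum_j\omega_j\le k+m+1$ and $(z^j_j)^2\le\omega_j\|Wz^j\|^2$ for all $j$.*

### 4.2. The hard instance

Fix $\eta\in(0,1]$. A *ladder for $T$* is a finite sequence of rungs $(t_j,\sigma_j)\in[0,T/2]\times[\frac14,\frac12]$, $j=1,\dots,M$, such that $\sigma_j$ is decreasing and $r_j:=t_j\sigma_j$ satisfies
$$(\sigma_j-\sigma_{j+1})(r_{j+1}-r_j)\ge2\eta\qquad(1\le j<M).\tag{10}$$
Appendix A.5 constructs two kinds of ladder.

**Lemma 4.2.** *There is an absolute constant $c>0$ such that every $T\in[0,1]$ has*

*(a) a ladder with $M\ge c\sqrt{1+T/\eta}$ rungs;*

*(b) a ladder with all $t_j\le\sqrt\eta$ and $\sum_j\max\{t_j,\eta\}^{-1/2}\ge c\sqrt{\log_2(2+T/\eta)/\eta}$.*

For each $l=1,\dots,d$, choose a ladder $(t^l_j,\sigma^l_j)_{j\le M_l}$. It is a ladder for $\Gamma$ if $l\le p$, and for $B$ if $l>p$. Use kind (b) for $l=1$ and $l=p+1$, and kind (a) otherwise.

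*Positions, slopes and costs.* Put $(\alpha^l_j,\rho^l_j):=(\sigma^l_j,r^l_j)$ if $l\le p$, and $(\alpha^l_j,\rho^l_j):=(r^l_j,\sigma^l_j)$ if $l>p$. Define $c^l_1:=0$ and
$$c^l_{i+1}:=c^l_i-\tfrac12(\rho^l_i+\rho^l_{i+1})(\alpha^l_{i+1}-\alpha^l_i).$$
For fixed $j$, the sequence $i\mapsto c^l_i+\rho^l_j\alpha^l_i$ has increments
$$\big(\rho^l_j-\tfrac12(\rho^l_i+\rho^l_{i+1})\big)(\alpha^l_{i+1}-\alpha^l_i).$$
The sequences $\alpha^l$ and $\rho^l$ are monotone in opposite directions. By (10), the increments are at least $\eta$ for $i\ge j$ and at most $-\eta$ for $i<j$. Hence
$$c^l_i+\rho^l_j\alpha^l_i\ge c^l_j+\rho^l_j\alpha^l_j+\eta\qquad(i\ne j).\tag{11}$$

*Test parameters.* Let $\mathcal J:=\prod_l\{1,\dots,M_l\}$ and $m:=|\mathcal J|$. For $j\in\mathcal J$, define $\theta^j$ by
$$\theta^j_l:=t^l_{j_l}\quad(l\le p),\qquad\theta^j_l:=\frac{t^l_{j_l}}{1-\theta^j_1t^l_{j_l}}\le\frac43t^l_{j_l}\quad(l>p).$$
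Then $\theta^j\in\Lambda$. Also put
$$\bar\gamma_j:=\max\{\theta^j_1,\eta\},\qquad\bar\beta_j:=\max\{\theta^j_{p+1},\eta\},\qquad\kappa_j:=(\bar\gamma_j\bar\beta_j)^{-1/2}\ge1,$$
and define $a_j>0$ by the two equivalent equations
$$a_j^2\kappa_j=\frac\eta{16\bar\gamma_j},\qquad\frac{a_j^2}{\kappa_j}=\frac{\eta\bar\beta_j}{16}.\tag{12}$$

*The functions and the matrix.* The primal variable is $x=(\xi,z)$, where $\xi\in\mathbb R^d$ and $z=(v,u)\in\mathbb R^{\mathcal J}\times\mathbb R^n$. The domain of $f$ consists of the points with $\|u\|\le\frac14$ such that, for some probability vector $\lambda$ on $\mathcal J$,
$$v_i=a_i\lambda_i\quad(i\in\mathcal J),\qquad\xi_l=\sum_{i\in\mathcal J}\lambda_i\alpha^l_{i_l}\quad(l\le d).$$
This set is compact and convex, and $\lambda$ is a linear function of $v$. On it, put
$$f(x):=\sum_{i\in\mathcal J}\lambda_i\sum_lc^l_{i_l}.$$
Finally, let
$$Ax:=\big(\tfrac13Wz,\ \xi_{p+1},\dots,\xi_d\big),\qquad g(\zeta,\xi_{p+1},\dots,\xi_d):=\|\zeta\|+\sum_{l>p}|\xi_l|.$$

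For $2\le l\le p$, the $l$-th primal block is the coordinate $\xi_l$. All other primal coordinates form the first block. The first dual block corresponds to $(\zeta,\xi_{p+1})$, and each remaining dual coordinate is its own block.

Neither $f$ nor $g$ depends on $W$. The domains of $f$ and $g^*$ lie in balls of radius $\sqrt d$, and $\|A\|\le1$ when $\|W\|\le3$. Scaling both radii to $1$ leaves $\theta$ unchanged and divides all objective values by $d$.

### 4.3. Complexity analysis

**Theorem 4.3.** *There are $c_d,\varepsilon_d>0$, depending only on $d$, with the following property. Let $0\le\Gamma,B\le1$ and $0<\varepsilon\le\varepsilon_d$. Suppose that a randomized algorithm always makes at most $k$ products. Suppose also that, on every instance satisfying Assumption A.1 in every dimension, it returns with probability at least $\frac12$ a map $x(\cdot)$ such that*
$$F_\theta(x(\theta))-F^\star_\theta\le\varepsilon\qquad\text{for all }\theta\in\Lambda.$$
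*Then $k\ge c_d\,\mathcal K(\varepsilon)$.*

*Proof.* Put $\eta:=48d\varepsilon$, and choose $\varepsilon_d$ so that $\eta\le10^{-6}$. Run the algorithm on the scaled instance above. In the unscaled variables, its accuracy is $\eta/48$. Each product with $A$ or $A^\top$ needs one product with $W$ or $W^\top$.

Let $z^j$ be the $z$-component of $x(\theta^j)$. For large $n$, there is positive probability that the algorithm succeeds and both conclusions of Lemma 4.1 hold. Fix such an outcome.

*The objective at a test parameter.* Fix $j\in\mathcal J$ and write $\theta=\theta^j$. Let $\chi_\beta(t):=\max_{|\tau|\le1}\{\tau t-\beta\tau^2/2\}$ be the Huber function. Then
$$F_\theta(x)=f(x)+\sum_{l=1}^d\pi_l(\xi_l)+\frac{\theta_1}2\|z\|^2+\chi_{\theta_{p+1}}\big(\tfrac13\|Wz\|\big),$$
where $\pi_l(t)=\theta_lt^2/2$ for $l\le p$, and $\pi_l(t)=\theta_1t^2/2+\chi_{\theta_l}(t)$ for $l>p$.

We claim that $\rho^l_{j_l}\in\partial\pi_l(\alpha^l_{j_l})$. Dropping the indices, there are three cases.

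- If $l\le p$, then $\pi_l'(\sigma)=t\sigma=r$.
- If $l>p$ and $t>0$, then $r/\theta_l=\sigma(1-\theta_1t)\le1$. So $\pi_l'(r)=\theta_1r+r/\theta_l=\sigma$.
- If $l>p$ and $t=0$, then $r=0$ and $\sigma\in[-1,1]=\partial\pi_l(0)$.

Put $V_j:=\sum_l\big(c^l_{j_l}+\pi_l(\alpha^l_{j_l})\big)$. The subgradient inequalities and (11) give
$$f(x)+\sum_l\pi_l(\xi_l)\ge V_j+\eta(1-\lambda_j),\tag{13}$$
with equality when $\lambda_j=1$.

*An upper bound on the optimal value.* Take $\lambda_j=1$ and $z=a_j(e_j,u^j)$, with $u^j$ from Lemma 4.1(a). By (12), this point lies in $\operatorname{dom}f$ and satisfies
$$\frac{\theta_1}2\|z\|^2\le\frac\eta{16},\qquad\frac13\|Wz\|\le\frac1{12}\sqrt{\eta\bar\beta_j}.$$
Since $\chi_\beta(t)\le\min\{|t|,t^2/(2\beta)\}$, the last term of $F_\theta$ is at most $\eta/12$. Thus $F^\star_\theta\le V_j+7\eta/48$.

*What the output must satisfy.* We now have $F_\theta(x(\theta))\le V_j+\eta/6$. By (13), the output satisfies
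$$\lambda_j\ge\frac56,\qquad\chi_{\theta_{p+1}}\big(\tfrac13\|Wz^j\|\big)\le\frac\eta6.$$
Take $\tau=\frac12(\eta/\bar\beta_j)^{1/2}$ in the definition of $\chi$. This gives $\frac\tau3\|Wz^j\|\le\frac\eta6+\frac\eta8\le\frac\eta3$. Using (12) again,
$$\|Wz^j\|^2\le4\eta\bar\beta_j=\frac{64a_j^2}{\kappa_j},\qquad(z^j_j)^2\ge\frac{25}{36}a_j^2.$$
Hence $\omega_j\ge\kappa_j/100$ in Lemma 4.1(b).

*Summation.* We obtain $k+m+1\ge\frac1{100}\sum_j\kappa_j$. Since $\bar\gamma_j\le\sqrt\eta$ and $\bar\beta_j\le\frac43\sqrt\eta$, every $\kappa_j$ is at least $400$. So $m+1\le\frac1{200}\sum_j\kappa_j$, and
$$200\,k\ge\sum_{j\in\mathcal J}\kappa_j\ge\frac12\prod_{l\in\{1,p+1\}}\Big(\sum_{i=1}^{M_l}\max\{t^l_i,\eta\}^{-1/2}\Big)\prod_{l\notin\{1,p+1\}}M_l\ \ge\ \frac{c^d}2\,\mathcal K(\eta).$$
By (4), $\mathcal K(\eta)\asymp\mathcal K(\varepsilon)$. $\square$

## 5. Special instances of the complexity bound

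### 5.1. The largest window with the rate $\mathcal O(1/k)$

**Corollary 5.1.** *Let $p=q=1$ and $\Gamma_k,B_k\in[0,1]$. One can compute an $\mathcal O(1/k)$-solution on $[0,\Gamma_k]\times[0,B_k]$ with $\mathcal O(k)$ products, uniformly over all instances satisfying Assumption A.1, if and only if $\Gamma_k+B_k=\mathcal O(1/k)$.*

*Proof.* Apply Theorems 3.4 and 4.3 with $\varepsilon=C/k$. Both logarithms in $\mathcal K(C/k)$ are at least $1$. So $\mathcal K(C/k)=\mathcal O(k)$ exactly when both are bounded. $\square$

By Section 2.3, ADSGARD already covers every such window. The same two theorems give the rows for the axis, the square and the cube in Section 1.2. In terms of $k$ products, the optimal uniform error is of order $\sqrt{\log k}/k$ on the axis, $\log k/k$ on the square, and $(\log k/k)^{2/d}$ on the cube.

### 5.2. The diagonal homotopy

The axis followed by ASGARD cannot be covered at the rate $\mathcal O(1/k)$ by any method. The diagonal, which ADSGARD follows up to constant factors, can.

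**Proposition 5.2.** *Let $p=q=1$, let Assumption A.1 hold, and let $0<\varepsilon\le1$. A $10\varepsilon$-solution on $\{(t,t):0\le t\le1\}$ can be computed with $\mathcal O(1/\varepsilon)$ products.*

The proof is in Appendix A.6. This order is optimal because the diagonal contains the origin.

## 6. A comparison between our results and existing methods

*Smoothing and homotopy.* The smoothed gap and its reduction come from [23], which builds on Nesterov's smoothing and excessive gap techniques [18, 19]. Double smoothing with fixed weights is analyzed in [9]. These works bound the error for problem (1), and not the error uniformly over the family (2).

*Lower bounds for one problem.* Ouyang and Xu [20] prove the $\Omega(1/\varepsilon)$ bound for deterministic methods on bilinear saddle-point problems. Randomized lower bounds for a single linear system appear in [4, 8, 21]. Each single member of (2) can be solved with $\mathcal O(1/\varepsilon)$ products, so bounds for one problem cannot give the additional factors in Theorem 4.3. The Gaussian conditioning used in Lemma 4.1 is standard; see [1, 22].

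*Approximate solution paths.* Giesen, Müller, Laue and Swiercy [13], Mairal and Yu [15], and Ndiaye et al. [17] bound the number of solutions in an approximate one-parameter path, typically by $\mathcal O(\varepsilon^{-1/2})$. Blechschmidt, Giesen and Laue [3] treat $d$ parameters, where the corresponding count is $\varepsilon^{-d/2}$. Such a count does not bound the number of products from below, since many solutions could share the same products. It also does not account for the growing cost of a solution as the weights vanish.

Upper bounds on the total oracle cost of a path are given in [10, 14, 24] under smoothness assumptions. We know of no earlier matching bounds on products for the multi-parameter nonsmooth family considered here.

*Packing.* Our counting argument is modeled on the approximation of convex bodies by Dudley [11] and by Bronshtein and Ivanov [5]. The boxes $\mathcal R$ are a discrete, nonuniform version of Minty's parametrization [16]. The model (5) is related to the Fitzpatrick function [12] of a finite set. The packing is what saves a logarithm on the square: spending $1/\sqrt{\gamma\beta}$ products at each point of the fixed grid $(\varepsilon i^2,\varepsilon j^2)$ would cost order $\varepsilon^{-1}\log^2(1/\varepsilon)$.

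*Problem structure assumptions.* We count products only, and make no claim about the arithmetic cost of Algorithm 1. The hard instance depends on $\varepsilon$ and has large dimension. Unbounded domains, including $g=\delta_{\{c\}}$, and non-Euclidean smoothers are outside Assumption A.1.

## Appendix A. The proof of theoretical results

### A.1. The proof of Lemma 3.1: Certificates from a bundle

(a) Let $\lambda$ be a probability vector on the bundle. For $\theta,\theta'\in Q$ and $s'\in\mathcal S$, put
$$\Xi(\lambda,\theta';\theta,s'):=\sum_i\lambda_i\big[G_{\theta^i}(w^i)+\langle\theta,b(w^i)\rangle+\langle s',\theta^i\rangle\big]-\langle s',\theta'\rangle+\langle s,\theta'-\theta\rangle.$$
This function is affine in $(\lambda,\theta')$ and affine in $(\theta,s')$. Given $(\theta,s')$, choosing $\theta'=\theta$ and the best index $i$ gives the value $\mu(\theta,s')\le\delta$. By the minimax theorem, some $(\lambda,\theta')$ has $\max_{\theta,s'}\Xi\le\delta$. It can be found by linear programming.

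Let $\hat w:=\sum_i\lambda_iw^i$ and $\hat\theta:=\sum_i\lambda_i\theta^i$. Joint convexity and (3) give
$$G_{\theta'}(\hat w)\le\sum_i\lambda_iG_{\theta^i}(w^i)+\max_{s'\in\mathcal S}\langle s',\hat\theta-\theta'\rangle.$$
Also $\langle\theta,b(\hat w)\rangle\le\sum_i\lambda_i\langle\theta,b(w^i)\rangle$ for $\theta\ge0$. Substituting both into (6) gives $\Delta_{Q,s}(\hat w)\le\max_{\theta,s'}\Xi\le\delta$.

(b) The function $\mu(\theta,s)+\langle\theta,s\rangle$ is a minimum of affine functions, so it is concave. At the midpoint of the two points, this gives
$$\delta\ge\mu\Big(\frac{\theta+\theta'}2,\frac{s+s'}2\Big)\ge\frac{\mu(\theta,s)+\mu(\theta',s')}2+\frac14\langle\theta-\theta',s-s'\rangle.\qquad\square$$

### A.2. The proof of Lemma 3.2: Reducing the box gap

Write $Q=Q_{\mathcal X}\times Q_{\mathcal Y}$ and $s=(s_{\mathcal X},s_{\mathcal Y})$. Define
$$\phi(x):=\max_{\gamma\in Q_{\mathcal X}}\langle\gamma,b_{\mathcal X}(x)-s_{\mathcal X}\rangle,\qquad\psi(y):=\max_{\beta\in Q_{\mathcal Y}}\langle\beta,b_{\mathcal Y}(y)-s_{\mathcal Y}\rangle.$$
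These functions are strongly convex with moduli $\gamma_Q$ and $\beta_Q$. By the minimax theorem,
$$\tilde P(x):=(f+\phi)(x)+(g^*+\psi)^*(Ax)=\phi(x)+\min_{\beta\in Q_{\mathcal Y}}\{P_\beta(x)+\langle\beta,s_{\mathcal Y}\rangle\},$$
$$\tilde R(y):=(g^*+\psi)(y)+(f+\phi)^*(-A^\top y)=\psi(y)+\min_{\gamma\in Q_{\mathcal X}}\{-D_\gamma(y)+\langle\gamma,s_{\mathcal X}\rangle\}.$$
Thus $\Delta_{Q,s}(w)=\tilde P(x)+\tilde R(y)$. Both conjugates are finite everywhere, so Fenchel duality gives $\min\tilde P+\min\tilde R=0$.

We use the following bound for FISTA [2, Theorem 10.34]. For the sum of a proper closed convex function and a convex function with $L$-Lipschitz gradient, $k$ gradient evaluations starting from $\hat x$ give an objective error of at most $2L\|\hat x-x^\star\|^2/(k+1)^2$.

The second term of $\tilde P$ has a $(1/\beta_Q)$-Lipschitz gradient, and each gradient costs two products. Strong convexity gives $\|\hat x-x^\star\|^2\le2(\tilde P(\hat x)-\min\tilde P)/\gamma_Q$. So $2k$ products multiply the error in $\tilde P$ by at most $4/(\gamma_Q\beta_Qk^2)$. The same holds for $\tilde R$. Adding the two bounds proves the lemma. $\square$

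### A.3. The proof of Lemma 3.3: The grid

By (7),
$$h_j=\ell_j\max\Big\{\frac\eta{t_j^2},\ \frac1{Jt_j},\ \frac1{T+\eta}\Big\}.$$
Since $t_{j+1}\le2t_j$, we get
$$\sum_jh_j\le\int_\eta^{2(T+\eta)}\Big(\frac{4\eta}{t^2}+\frac2{Jt}+\frac1{T+\eta}\Big)\,dt\le4+4\ln2+2<9.$$

Also by (7), $h_j\ge\sqrt{\eta/(Jt_j)}$ and $h_j\ge(1+T/\eta)^{-1/2}$. Use the first bound for a primal coordinate with $t_{j_l}=\gamma_Q$, and the second for the other $p-1$ primal coordinates. This gives $\gamma_Q^{-1/2}\le K_p(\Gamma,\eta)\prod_{l\le p}h_{j_l}$. Multiplying by the corresponding dual inequality proves the lemma. $\square$

### A.4. The proof of Lemma 4.1: Additivity of the costs

(a) We use two classical facts. First, $\|W\|\le1+\sqrt{1+m/n}+t$ with probability at least $1-e^{-nt^2/2}$ [7, Theorem II.13]. This gives $\|W\|\le3$. Second, for an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries, the empirical distribution of the singular values converges weakly, in probability, to the density $\frac1\pi\sqrt{4-s^2}$ on $[0,2]$ [6].

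Let $W_1$ consist of the last $n$ columns of $W$. Let $a$ be the $j$-th column of $W$, and put $\nu:=1/\kappa_j$. Then
$$\min_u\{\|a+W_1u\|^2+\nu^2\|u\|^2\}=\nu^2a^\top(W_1W_1^\top+\nu^2I)^{-1}a.$$
Given $W_1$, this quadratic form has mean $\frac{\nu^2}n\operatorname{tr}(W_1W_1^\top+\nu^2I)^{-1}$ and variance at most $2/n$. So it converges in probability to
$$\frac1\pi\int_0^2\frac{\nu^2\sqrt{4-s^2}}{s^2+\nu^2}\,ds<\frac2\pi\int_0^\infty\frac{\nu^2}{s^2+\nu^2}\,ds=\nu.$$
With probability tending to $1$, the minimizer $u^j$ therefore satisfies both bounds.

(b) Condition on the algorithm's random seed, and append the $m$ products $Wz^j$. By Gram–Schmidt, after dropping dependent queries, we may assume that the vectors multiplied by $W$ are the orthonormal columns $v_1,\dots,v_r$ of a matrix $V$. Here $r\le k+m$, and every $z^j$ lies in the range of $V$. Likewise, the vectors multiplied by $W^\top$ are the orthonormal columns $y_l$ of a matrix $Y$.

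*The new part of each answer.* Let $\phi_i$ be the component of $Wv_i$ orthogonal to the vectors $y_l$ queried before $v_i$. Let $\psi_l$ be the component of $W^\top y_l$ orthogonal to the vectors $v_i$ queried before $y_l$. Collect these as the columns of $\Phi$ and $\Psi$.

Given the past, the compression of $W$ to the orthogonal complements of the earlier queries still has independent $\mathcal N(0,1/n)$ entries in orthonormal bases. This follows by induction from rotation invariance, since each query exposes one row or one column of that compression. So each $\phi_i$ or $\psi_l$ is conditionally $\mathcal N(0,\Pi/n)$, where $\Pi$ is an orthogonal projection of rank between $n-k$ and $n+m$.

Such a vector has a squared norm of mean $1+\mathcal O(1/n)$ and variance $\mathcal O(1/n)$. Its inner product with any vector $e$ determined by the past has mean zero and variance at most $\|e\|^2/n$. Let $E$ have the first $m$ coordinate vectors as columns. By Chebyshev's inequality, for each fixed $\delta\in(0,1)$,
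$$\|\Phi^\top\Phi-I\|\le\delta,\qquad\big\|[E,\Psi]^\top[E,\Psi]-I\big\|\le\delta\tag{14}$$
with probability tending to $1$, uniformly over algorithms. Assume (14). The constants in $\mathcal O(\delta)$ below depend only on $k$ and $m$.

*A triangular matrix.* If $y_l$ precedes $v_i$, then $\langle y_l,Wv_i\rangle=\langle\psi_l,v_i\rangle$ and $\langle y_l,\phi_i\rangle=0$. If $v_i$ precedes $y_l$, then $\langle\psi_l,v_i\rangle=0$. Consequently,
$$WV=\Phi+Y\Psi^\top V.$$
Put $N:=V^\top\Psi Y^\top\Phi$, so that $\Phi^\top WV=\Phi^\top\Phi+N^\top$. A term $\langle v_i,\psi_l\rangle\langle y_l,\phi_{i'}\rangle$ of $N_{ii'}$ vanishes unless $v_{i'}$ precedes $y_l$ and $y_l$ precedes $v_i$. Hence $N$ is strictly lower triangular.

With $C:=V^\top E$, the bounds (14) give
$$NN^\top+CC^\top\preceq(1+\delta)\,V^\top(\Psi\Psi^\top+EE^\top)V\preceq(1+\delta)^2I.\tag{15}$$

*The trace identity.* The matrix $\Omega:=(I+N)^{-1}$ is lower triangular with unit diagonal. Since $\|N\|\le2$ and $N^r=0$, we have $\|\Omega\|\le2^r$. From $\Omega N=I-\Omega$, we obtain
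$$\Omega(I-NN^\top)\Omega^\top=\Omega+\Omega^\top-I.$$
The right-hand side has trace $r$. By (15), $\|\Omega C\|_F^2\le r+\mathcal O(\delta)$.

Now let $z=Vc$ and $c':=(I+N)^\top c$. Then $z_j=\langle\Omega Ce_j,c'\rangle$, and
$$\|c'\|\le\|\Phi^\top Wz\|+\delta\|c\|\le\sqrt{1+\delta}\,\|Wz\|+\delta2^r\|c'\|.$$
For small $\delta$, this gives $z_j^2\le\omega_j\|Wz\|^2$ with $\omega_j=(1+\mathcal O(\delta))\|\Omega Ce_j\|^2$. Finally, $\sum_j\omega_j\le r+\mathcal O(\delta)\le k+m+1$ once $\delta$ is small enough. $\square$

### A.5. The proof of Lemma 4.2: Ladders

If $T/\eta<4^6$, the single rung $(0,\frac12)$ proves both claims. So assume that $T/\eta\ge4^6$.

(a) Take
$$M:=\big\lfloor\sqrt{T/(64\eta)}\big\rfloor,\qquad\sigma_j:=\frac12-\frac j{4M},\qquad r_j:=8\eta Mj,\qquad t_j:=\frac{r_j}{\sigma_j}.$$
Then (10) holds with equality, and $t_j\le32\eta M^2\le T/2$.

(b) Take $M:=\lfloor\frac14(T/\eta)^{1/6}\rfloor\ge1$ and $H:=\sum_{i\le M}1/i$. Put
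$$\sigma_j:=\frac12-\frac1{4H}\sum_{i<j}\frac1i,\qquad r_j:=4\eta Hj^2,\qquad t_j:=\frac{r_j}{\sigma_j}.$$
The product in (10) equals $\eta(2j+1)/j\ge2\eta$. Moreover,
$$\eta\le t_j\le16\eta Hj^2\le16\eta M^3\le\tfrac14\sqrt{T\eta}\le\min\{T/2,\sqrt\eta\}.$$
Thus $\sum_jt_j^{-1/2}\ge\frac14\sqrt{H/\eta}$. The claim follows because $H\ge\max\{1,\ln M\}$, which is at least an absolute constant times $\log_2(2+T/\eta)$. $\square$

### A.6. The proof of Proposition 5.2: The diagonal

Write $\Delta_t:=\Delta_{(t,t)}$, and fix $w$ and $t>0$. We have $\Delta_t(w)=\max_{w'}U_t(w')$, where
$$U_t(w'):=\mathcal L(x,y')-\mathcal L(x',y)+\tfrac t2\big(\|w\|^2-\|w'\|^2\big).$$
This function is $t$-strongly concave and vanishes at $w'=w$. Evaluating it at $(w+w')/2$ gives
$$U_t(w')\le2\Delta_t(w)-\tfrac t4\|w-w'\|^2.$$
Since $\|w\|,\|w'\|\le\sqrt2$, we also have $U_{t'}(w')-U_t(w')\le\sqrt2\,|t-t'|\,\|w-w'\|$. Adding and maximizing over $w'$, we obtain
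$$\Delta_{t'}(w)\le2\Delta_t(w)+\frac{2(t-t')^2}t\qquad(t'\ge0).\tag{16}$$

Let $t_j:=\varepsilon j^2$ for $0\le j\le M:=\lceil\varepsilon^{-1/2}\rceil$, so that $1\le t_M\le4$. By (16), a point $w^j$ with $\Delta_{t_j}(w^j)\le\varepsilon$ has gap at most $10\varepsilon$ on all of $[t_{j-1},t_j]$.

The initial point of Algorithm 1 has gap at most $6$ at $t_M$. So Lemma 3.2 gives $w^M$ with $\mathcal O(\varepsilon^{-1/2})$ products. For $j=M-1,\dots,1$, the same lemma turns $w^{j+1}$ into $w^j$ with $\mathcal O(1/t_j)$ products. The total is $\mathcal O(\varepsilon^{-1}\sum_jj^{-2})=\mathcal O(1/\varepsilon)$. $\square$
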